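\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\kw}[1]{\mathtt{#1}}
\newcommand{\ev}[1]{\mathsf{#1}}
\newcommand{\pend}{\mathit{pend}}
\newcommand{\ready}{\mathit{ready}}
\newcommand{\last}{\mathit{last}}
\newcommand{\first}{\mathit{first}}
\newcommand{\starts}{\mathit{starts}}
\newcommand{\atm}{\mathit{atomic}}
\newcommand{\lvl}{\mathit{lvl}}
\newcommand{\seen}{\mathit{seen}}
\newcommand{\Inf}{\mathit{Inf}}
\newcommand{\Lasso}{\mathit{Lasso}}
\newcommand{\Final}{\mathit{Final}}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\Ok}{\mathit{Ok}}
\newcommand{\Seg}{\mathit{Seg}}
\newcommand{\up}{{\uparrow}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rul}[3]{\textsf{\small #1}\ \dfrac{\begin{array}{c}#2\end{array}}{#3}}

\title{Modular Proofs of Context-aware Trace Contracts under Fair Cooperative Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
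\titlerunning{Context-aware Trace Contracts under Fair Cooperative Scheduling}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A context-aware trace contract constrains what happens before, during and
after a procedure call. The Global Adherence theorem of H\"ahnle, Kamburjan
and Scaletta proposes a sufficient, procedure-modular condition for a program
to satisfy such contracts. It assumes termination and tree-like scheduling,
and no procedure may use its own contract. We give a condition that is
necessary and sufficient. Our calculus is sound and relatively complete for
programs with unrestricted recursion, suspension of asynchronous tasks, an
arbitrary history-dependent scheduler, and weakly fair infinite runs. We then
consider finite data, regular contracts that ignore call identifiers, and
scheduling by a finite partial order of priorities. If this order is an
interval order, the calculus is complete without any oracle: every correct
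program has a modular proof that an algorithm can check. This covers the
tree-like and the fully non-deterministic scheduler. For every other order,
no calculus with checkable proofs is both sound and complete.
\end{abstract}

\section{Introduction}\label{sec:intro}

Contracts allow a program to be verified one procedure at a time. In an
asynchronous program, however, a procedure depends on work done by other
tasks: a file must have been opened before the procedure starts, and it must
be closed some time after the procedure ends. H\"ahnle, Kamburjan and
Scaletta~\cite{HKS} introduced \emph{context-aware trace contracts} (CATs) to
state such dependencies. A CAT consists of a pre-trace, an internal behavior
and a post-trace.

Their Global Adherence theorem~\cite[Thm.~2]{HKS} infers the correctness of a
program from separate proofs for its procedures. The program must always
terminate, and the proof for a procedure may use only the contracts of the
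\emph{other} procedures. Tasks cannot suspend. Scheduling must be tree-like,
so that all tasks created by a call finish before its caller continues. No
converse is claimed, and reasoning about local trace judgments is left open.
Richer concurrency models, and the relation of CATs to invariants, are posed
as future work.

\paragraph{Main Contribution.}
We remove these restrictions and prove the converse. A program adheres to its
CATs \emph{if and only if} it has a procedure-modular proof in our calculus
(Thms.~\ref{thm:sound} and~\ref{thm:relative}). As in Hoare logic,
completeness for unbounded data is relative to an oracle.

We also determine when the oracle can be dropped. Consider programs with
finite data, regular contracts that ignore call identifiers, and tasks whose
priorities come from a finite partial order. The call stack, the number of
pending tasks and the number of open post-trace obligations remain unbounded.
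Every correct program of this kind has a modular proof with \emph{decidable}
side conditions exactly when the priorities form an interval order. Otherwise
the correct programs are not even recursively enumerable
(Thm.~\ref{thm:effective}).

\paragraph{Setting.}
We extend the language of~\cite{HKS} with an $\kw{await}$ statement, allowed
in procedures that are only invoked asynchronously. The barrier at the end of
a procedure becomes optional. With a barrier everywhere we recover tree-like
scheduling. With a barrier only in the initial procedure we obtain a single
task pool, as in an active object. Post-traces must hold on all finite maximal
runs and all weakly fair infinite runs. A call that never ends is bound only
by its pre-trace.

\paragraph{Approach.}
Each procedure body is executed symbolically against a shared annotation,
without looking at any other body. A barrier is treated as a loop over task
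summaries, so an invariant replaces the enumeration of schedules. On infinite
runs, post-traces are established by excluding certain finite patterns, called
lassos. For finite data, we show that the invariants to be found are the
inductive invariants of one counter system. For interval orders its zero
tests are nested, and a theorem of Bonnet then provides invariants in
Presburger arithmetic.

\paragraph{Structure.}
Sect.~\ref{sec:sota} reviews earlier work. Sects.~\ref{sec:sem}--\ref{sec:contracts}
define programs, formulas and contracts. Sect.~\ref{sec:calc} presents the
calculus and the theorems, Sect.~\ref{sec:case} applies it, and
Sect.~\ref{sec:conc} concludes. All proofs are in the appendix.

\section{State of the Art}\label{sec:sota}

\paragraph{Traces and Contracts.}
CATs build on the trace contracts of Bubel et al.~\cite{BGHS}. Gurov and
H\"ahnle~\cite{GH} have since obtained a calculus for sequential recursive
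programs and finite traces that is complete relative to entailment of trace
formulas. Heidler and H\"ahnle~\cite{HH} give a sound calculus for this
entailment. Neither treats scheduling or post-traces. Future
conditions~\cite{SFC,YYC} also constrain the trace after a call. We know of
no completeness result for them under asynchronous scheduling.

\paragraph{Scheduling and Contracts.}
Relatively complete proof systems for safety properties of active objects are
known~\cite{BCJ,DO}. There are also contracts for cooperative
scheduling~\cite{KDHJ} and rely-guarantee rules for asynchronous
programs~\cite{GNKMV}. Our treatment of suspended tasks is a stability check
in the sense of Jones~\cite{Jones}, and our proof of relative completeness
follows the pattern of Cook~\cite{Cook}. The lasso conditions adapt transition
invariants~\cite{PR}, almost-full relations~\cite{VCW}, and the reduction of
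fair liveness to safety by Padon et al.~\cite{Padon}.

\paragraph{Algorithms and Certificates.}
Ganty and Majumdar~\cite{GM} decide fair termination and non-starvation for
finite-data programs with one unordered pool. Atig et al.~\cite{ATB} decide
reachability for preemptive priority levels using nets with inhibitor arcs.
These are whole-program analyses. We borrow from this line of work the
correspondence between pools and counters, and the use of Parikh's theorem to
summarize tasks~\cite{SV}. Presburger certificates of non-reachability are due
to Leroux~\cite{Leroux} and, with nested zero tests, to
Bonnet~\cite{Bonnet}; Guttenberg~\cite{Gut} gave another proof. Blondin et
al.~\cite{BEHKM} obtain complete Presburger certificates for the liveness of
replicated systems under stochastic scheduling. What we add is completeness of
a \emph{procedure-modular} calculus for CATs, with recursion, nested barriers,
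suspension and fairness, and the exact range of priority orders for which it
needs no oracle.

\section{Program Semantics}\label{sec:sem}

\subsection{The Language}

\begin{definition}[Syntax]
A program consists of an initial state $\sigma_0$ of its global variables and
finitely many procedures $m()\{s\}$, some of which are marked
\emph{scoped}. Statements are
\begin{align*}
s ::={}& \kw{skip} \mid v=e \mid m() \mid\ !m() \mid \kw{if}(e)\{s\} \mid s;s
 \mid \kw{await}_\ell \mid \kw{return}\\
 &\mid \kw{open}(e) \mid \kw{close}(e) \mid \kw{read}(e) \mid \kw{write}(e).
\end{align*}
Each label $\ell$ occurs once. A procedure is \emph{suspending} if it
contains $\kw{await}$, and \emph{atomic} otherwise. Suspending procedures are
neither scoped nor called synchronously. There is a scoped procedure
$\kw{init}$ that no statement calls.
\end{definition}

Expressions are total, and $!m()$ is an asynchronous call. As in~\cite{HKS},
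$\kw{return}$ only emits an event. We call $\kw{skip}$, assignments, $!m()$,
$\kw{return}$ and file operations \emph{basic}. We read statements as lists
and write $\circ$ for the empty list. The part of a body that remains to be
executed after $\kw{await}_\ell$ is $s_\ell$.

\begin{example}\label{ex:run}
In this program, $\kw{work}$ has priority over $\kw{closeF}$, and $\kw{stop}$
is incomparable with both.
\begin{verbatim}
 scoped init() { open(f); more = true;
                 !work(); !stop(); !closeF() }
 work()   { write(f); if (more) { !work(); !work() } }
 stop()   { more = false }
 closeF() { close(f) }
\end{verbatim}
The number of pending tasks is unbounded, and it takes fairness to ensure that
the file is closed.
\end{example}

\subsection{States and Traces}

A \emph{task name} $t$ is either $(m,j)$, for a call of $m$ with identifier
$j$ that has not started, or $(\ell,j,\sigma)$, for a call with identifier $j$
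that started in state $\sigma$ and is suspended at $\ell$.

\begin{definition}[Step, Trace]
A \emph{step} is an event together with the state after it. The events are
$\ev{nop}$, $\ev{set}$, $\ev{ret}(j)$, $\ev{call}(m,j)$, $\ev{post}(t)$,
$\ev{run}(t)$, $\ev{pop}(m,j,\sigma)$ and the four file events. A
\emph{trace} is a sequence of steps, finite unless stated otherwise.
\end{definition}

Juxtaposition is concatenation, and $\first(x)$, $\last(x)$ are the first and
last step of $x$. A step with a $\ev{call}$ or $\ev{run}$ event is an
\emph{entry step}. It \emph{starts} $m$ if its event is $\ev{call}(m,j)$ or
$\ev{run}((m,j))$. We write $\starts_m(x)$ if $\last(x)$ starts $m$, and
$\atm(x)$ if it starts an atomic procedure. The integer $\pend(x)(t)$ is the
number of $\ev{post}(t)$ events in $x$ minus the number of $\ev{run}(t)$
events.

\subsection{Semantics of Programs}

The semantics has two parameters. The \emph{identifier policy} is either
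\emph{unique} (a new call gets the next unused number) or \emph{anonymous}
(every call gets $0$). The \emph{scheduler} is any predicate $S(h,Q,t)$ on a
trace, a multiset of names and a name. For example, it may make $t$ wait for
a condition on the state, for all older tasks, or for the end of a call that
$t$ has made.

A \emph{frame} consists of a procedure, the position of the step that started
it, a remaining statement, and a pool of tasks. Only scoped frames have
non-empty pools. A task is a name $(m,j)$ or a named suspended frame. A
\emph{configuration} consists of a trace $h$, its \emph{history}, and a stack
of frames. Initially the history is $a_0=(\ev{call}(\kw{init},0),\sigma_0)$,
and the stack holds one frame for $\kw{init}$. A configuration is a
\emph{barrier} of its top frame if that frame is scoped and has remainder
$\circ$.

\begin{definition}[Transitions]
Each transition appends one step to the history. Let the top frame belong to a
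call of $m$ with identifier $j$ that started in state $\sigma$.
\begin{description}
\item[Progress.] A leading basic statement or conditional is executed.
Conditionals and $\kw{skip}$ emit $\ev{nop}$. Assignments emit $\ev{set}$ and
are the only steps that change the state. $\kw{return}$ emits $\ev{ret}(j)$,
and a file operation emits its file event. Statement $!n()$ emits
$\ev{post}((n,j'))$, with $j'$ given by the policy, and adds this task to the
pool of the topmost scoped frame.
\item[Call.] A leading $n()$ is consumed, emits $\ev{call}(n,j')$, and pushes
a new frame for $n$.
\item[Await.] A leading $\kw{await}_\ell$ is consumed and emits $\ev{post}(t)$
for $t=(\ell,j,\sigma)$. The frame leaves the stack and joins the pool of the
frame below under the name $t$.
\item[Run.] At a barrier, let $Q$ be the multiset of names in the pool. A name
$t$ in $Q$ is \emph{ready} if $S(h,Q,t)$. Any task with a ready name $t$ may
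be \emph{dispatched}: it leaves the pool, $\ev{run}(t)$ is emitted, and its
new or suspended frame is pushed.
\item[Return.] If remainder and pool are empty, $\ev{pop}(m,j,\sigma)$ is
emitted and the frame is removed.
\end{description}
\end{definition}

Suppose all procedures are scoped, identifiers are unique, and $S$ is always
true. Then this is the tree-like semantics of~\cite{HKS}, up to the notation
for traces and the $\ev{nop}$ steps.

\begin{definition}[Fairness]
A maximal run is \emph{fair} if, for every frame that dispatches infinitely
often and every name $t$, there are infinitely many of its dispatches at which
$t$ is chosen or is not ready.
\end{definition}

For unique identifiers this is weak fairness towards each task. Finite maximal
runs, including deadlocked ones, are fair.

The \emph{entry history} of a frame on the stack is the history up to and
including the entry step that most recently pushed it. The trace after this
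step, up to and including the step that takes the frame off the stack, is a
\emph{segment}. Two facts follow by induction on runs.
\begin{description}
\item[(F1)] For a segment $z$, $\pend(z)$ is the multiset of names that $z$
adds to the enclosing pool. It is $0$ if the frame is scoped. At a barrier
with entry history $b$ and history $bx$, the names in the pool are $\pend(x)$.
So the ready names are
\[ \ready(b,x)=\{t \mid \pend(x)(t)>0 \text{ and } S(bx,\pend(x),t)\}. \]
\item[(F2)] The history determines the configuration, except for which of
several equally named suspended frames was resumed, and such frames behave
identically. So if the history $hz$ is reachable, every reachable
configuration with history $h$ can be continued to history $hz$.
\end{description}

\begin{definition}[Priority Scheduler]
Let $(\Pi,\succ)$ be a finite non-empty strict partial order. A \emph{priority
scheduler over $\Pi$} gives each name $t$ a priority $\pi(t)\in\Pi$ and a set
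of states, its \emph{guard}. Let $\up t=\{t'\mid\pi(t')\succ\pi(t)\}$. Then
$S(h,Q,t)$ holds if the last state of $h$ is in the guard of $t$ and $Q$ is
zero on $\up t$.

$\Pi$ is an \emph{interval order} if the sets $\{p'\mid p'\succ p\}$, for
$p\in\Pi$, form a chain under inclusion.
\end{definition}

This is one of the standard definitions of interval orders~\cite{Fishburn}.
They include all linear orders and all antichains. The scheduler that is
always true is a priority scheduler over the one-element order.

\section{A Logic for Trace-based Specification}\label{sec:logic}

Our results do not depend on a syntax for specifications, so a \emph{trace
formula} is simply a set of finite traces. Each closed formula of the
fixed-point logic in~\cite{HKS} denotes such a set. Post-traces must also
speak about infinite traces.

\begin{definition}[Post-Trace]
A \emph{post-trace} consists of trace formulas $\Phi_0,\dots,\Phi_n$ and a
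family $\mathcal F$ of subsets of $\{1,\dots,n\}$. A finite trace satisfies it
if it lies in $\Phi_0$. An infinite trace $w$ satisfies it if
$\Inf(w)\in\mathcal F$, where
\[ \Inf(w)=\{i\ge1 \mid \text{infinitely many prefixes of $w$ lie in }\Phi_i\}. \]
\end{definition}

With regular $\Phi_i$, this expresses every $\omega$-regular property, by
McNaughton's theorem. For instance, ``$f$ is eventually closed'' has
$\mathcal F=\{\{1\}\}$, and $\Phi_0=\Phi_1$ is the set of traces containing
$\ev{close}(f)$.

For checkable proofs we use the following assertion language.

\begin{definition}[Counting Assertion]
Assume there are finitely many steps. A \emph{term} $T$ is a concatenation of
steps and trace variables. A \emph{counting assertion} is a first-order
formula over traces, integers and finite sorts. Its atoms are $T\in L$ for a
regular language $L$, equalities in the finite sorts, and linear inequalities
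over integer variables and the numbers $\pend(T)(t)$.
\end{definition}

\section{Contracts}\label{sec:contracts}

\begin{definition}[Contract, Program Correctness]\label{def:correct}
A \emph{contract} $C_m=\langle\theta_{a_m}\mid\theta_{s_m}\mid\theta_{c_m}\rangle$
consists of two trace formulas and a post-trace. A program with a contract for
each procedure is \emph{correct} if:
\begin{enumerate}
\item in every run, a file is read, written or closed only while it is open;
\item every reachable history whose last step starts $m$ lies in $\theta_{a_m}$;
\item whenever a call of $m$ ends, the trace from its start step to its
$\ev{pop}$ step, both included, lies in $\theta_{s_m}$;
\item in every fair maximal run, each suffix of the trace that begins with a
$\ev{pop}$ step of $m$ satisfies $\theta_{c_m}$.
\end{enumerate}
\end{definition}

In~\cite{HKS}, the three parts of a contract share observations of the states
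in which the call starts and ends. Our start step records the first of these
states and our $\ev{pop}$ step records both, so such observations are absorbed
into the trace sets. For terminating tree-like programs, items 1--4 are thus
the conclusions of Global Adherence.

Item~4 concerns the \emph{whole} rest of the run. This matters even for
sequential programs.

\begin{example}\label{ex:scope}
Let $\kw{a}$ do nothing, let $\kw{b}$ call $\kw{a}$, and let $\kw{init}$
execute $\kw{b}();\kw{open}(f)$. All contracts are trivial, except that the
post-trace of $\kw{a}$ forbids $\ev{open}(f)$. The program is incorrect. Yet
the call rule in the arXiv version of~\cite{HKS} checks this post-trace only
up to the end of the scope of $\kw{b}$, where it holds, and passes no
obligation to $\kw{init}$.
\end{example}

Checking post-traces within the caller's scope therefore needs a further
hypothesis on them. We check them where a run ends or loops instead, and we
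use no theorem of~\cite{HKS}.

\section{Proof Calculus}\label{sec:calc}

\subsection{Annotations}

The \emph{view} $[b,u,y,x]$ of the top frame splits the history as $bux$,
where $bu$ is the entry history of the frame. If the frame is atomic, then
$u=\eps$. Otherwise $b$ is the entry history of the scoped frame below it.
Finally, $y$ is the trace from the start step of the call to the end of $bu$.

\begin{definition}[Annotation]
An \emph{annotation} consists of five relations, with these intended readings.
\begin{description}
\item[$A(b,u)$:] the last step of $bu$ may start a procedure, within an atomic
frame that has entry history $b$.
\item[$G(d,x)$:] a frame with entry history $d$ may produce the segment $x$.
\item[$I(b,x)$:] a frame with entry history $b$ may be at a barrier after $bx$.
\item[$W(b,u,y,t)$:] at such a barrier after $bu$, the pool may hold a
suspended frame named $t$ whose trace since its start is $y$.
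\item[$J(b,x,w,k,O)$:] the frame may pass from barrier $bx$ to barrier $bxw$
by dispatches of level at least $k$, the first of level $k$. Here $O$ is the
set of names that were ready at each of these dispatches and never chosen.
\end{description}
\end{definition}

An entry step names its procedure, so $A$ and $G$ amount to an auxiliary
pre-trace and internal behavior for each procedure. The other relations are
invariants. Levels are part of the following analogue of a termination
measure.

\begin{definition}[Measure]
A relation $\sqsubseteq$ is \emph{almost full} if every infinite sequence
$p_1,p_2,\dots$ has $i<j$ with $p_i\sqsubseteq p_j$. A \emph{measure} consists
of a map $\lvl$ from names to a finite set of numbers and, for each trace
$h_0$, an almost-full relation $\sqsubseteq_{h_0}$ on pairs of a trace and a
finite multiset of names.
\end{definition}

Let $\Phi^m_i$ and $\mathcal F_m$ be the components of $\theta_{c_m}$, and put
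\[ \seen_m(h_1,z)=\{i\ge1\mid h_1z'\in\Phi^m_i \text{ for some non-empty prefix $z'$ of $z$}\}. \]
The rules use three predicates.
\begin{itemize}
\item $\Ok(h)$: the last step of $h$ does not violate item~1 of
Def.~\ref{def:correct}.
\item $\Final(h)$: for all $m$, every suffix of $h$ that begins with a
$\ev{pop}$ step of $m$ lies in $\Phi^m_0$.
\item $\Lasso(h,z,Q,Q')$: there is a split $h=h_0h_1$ such that $h_1$ begins
with a $\ev{pop}$ step of some $m$, $(h_1,Q)\sqsubseteq_{h_0}(h_1z,Q')$, and
$\seen_m(h_1,z)\notin\mathcal F_m$.
\end{itemize}

\subsection{Judgments}

In a sequent $\Gamma\vdash[b,u,y,x]\,s$, the list of formulas $\Gamma$
constrains the variables of a symbolic view, and $s$ remains to be executed.
A premise $\Gamma\Rightarrow\varphi$ is a side condition: the implication must
hold for all values of its variables.

We abbreviate $bux$ by $h$. The letter $a$ denotes the next step of the frame,
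which the semantics determines from $s$, $h$ and $\first(y)$. The letter $r$
denotes the step with event $\ev{run}(t)$ in the current state. On arguments
where they are meaningless, these functions take a fixed default value.

\subsection{Proof Rules}

\paragraph{Procedure Contracts.}
Let $s_m$ be the body of $m$. Let $V$ be $[bu,\eps,\last(u),\eps]$ if $m$ is
atomic, and $[b,u,\last(u),\eps]$ otherwise. The third premise below is
required for each label $\ell$ in $m$.
\[
\rul{Contract}{
A(b,u),\ \starts_m(u)\Rightarrow bu\in\theta_{a_m}\\
A(b,u),\ \starts_m(u)\vdash V\,s_m\\
W(b,u,y,t),\ t\text{ has label }\ell,\ t\in\ready(b,u)\vdash[b,ur,yr,\eps]\,s_\ell
}{\vdash m:C_m}
\]

\paragraph{Symbolic Execution.}
In \textsf{Basic}, $s_0$ is a basic statement. In \textsf{Cond}, $e(h)$ says
that $e$ holds in the last state of $h$. In \textsf{Call}, $z$ is fresh, and
$n=m$ is allowed. In \textsf{Await}, $t$ is the name posted by $a$.
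\[
\rul{Basic}{\Gamma\Rightarrow\Ok(ha)\qquad\Gamma\vdash[b,u,y,xa]\,s}
{\Gamma\vdash[b,u,y,x]\,s_0;s}
\]
\[
\rul{Cond}{\Gamma,e(h)\vdash[b,u,y,xa]\,s';s\qquad\Gamma,\neg e(h)\vdash[b,u,y,xa]\,s}
{\Gamma\vdash[b,u,y,x]\,\kw{if}(e)\{s'\};s}
\]
\[
\rul{Call}{\Gamma\Rightarrow A(b,uxa)\qquad\Gamma,G(ha,z)\vdash[b,u,y,xaz]\,s}
{\Gamma\vdash[b,u,y,x]\,n();s}
\]
\[
\rul{Await}{\Gamma\Rightarrow G(bu,xa)\qquad\Gamma\Rightarrow W(b,uxa,yxa,t)}
{\Gamma\vdash[b,u,y,x]\,\kw{await}_\ell;s}
\]
At the end of the body, \textsf{Barrier} applies if $m$ is scoped, and
\textsf{Finish} applies otherwise.
\[
\rul{Barrier}{\Gamma\Rightarrow I(b,x)}{\Gamma\vdash[b,\eps,y,x]\,\circ}
\qquad
\rul{Finish}{\Gamma\Rightarrow G(bu,xa)\qquad\Gamma\Rightarrow yxa\in\theta_{s_m}}
{\Gamma\vdash[b,u,y,x]\,\circ}
\]

\paragraph{Scheduling.}
The remaining conditions mention no code. Let $\Next(b,x,t,z)$ abbreviate
$t\in\ready(b,x)\wedge G(bxr,z)$. Condition (S5) is required for each scoped
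$m$, with $a$ the $\ev{pop}$ step of the call started by $\last(b)$.
\begin{align*}
& A(\eps,a_0) \tag{S1}\\
& I(b,x),\ \Next(b,x,t,z)\Rightarrow I(b,xrz) \tag{S2}\\
& I(b,x),\ t\in\ready(b,x),\ t\text{ has the form }(n,j)\Rightarrow A(b,xr) \tag{S3}\\
& W(b,u,y,t'),\ \Next(b,u,t,z),\ (t\ne t'\vee\pend(u)(t)\ge2)\\
&\qquad\Rightarrow W(b,urz,yrz,t') \tag{S4}\\
& I(b,x),\ \starts_m(b),\ \pend(x)=0\\
&\qquad\Rightarrow G(b,xa)\wedge\last(b)xa\in\theta_{s_m}\wedge(m=\kw{init}\to\Final(bxa)) \tag{S5}\\
& I(b,x),\ \pend(x)\ne0,\ \ready(b,x)=\emptyset\Rightarrow\Final(bx) \tag{S6}
\end{align*}

\paragraph{Infinite Runs.}
An infinite run either descends into ever deeper calls or returns to one
barrier forever. The first two conditions handle descent, and the other three
handle barriers.
\begin{align*}
& A(b,u),\ \atm(u),\ A(bu,u'),\ \atm(u')\Rightarrow A(b,uu') \tag{L1}\\
& A(b,u),\ \atm(u)\Rightarrow\neg\Lasso(b,u,0,0) \tag{L2}\\
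& I(b,x),\ \Next(b,x,t,z)\Rightarrow J(b,x,rz,\lvl(t),\ready(b,x)\setminus\{t\}) \tag{L3}\\
& J(b,x,w,k,O),\ \Next(b,xw,t,z),\ \lvl(t)\ge k\\
&\qquad\Rightarrow J(b,x,wrz,k,(O\cap\ready(b,xw))\setminus\{t\}) \tag{L4}\\
& J(b,x,w,k,O),\ O=\emptyset\Rightarrow\neg\Lasso(bx,w,\pend(x),\pend(xw)) \tag{L5}
\end{align*}

\begin{definition}[Modular Proof]
A \emph{modular proof} consists of an annotation and a measure such that
$\vdash m:C_m$ is derivable for every procedure $m$, and (S1)--(S6) and
(L1)--(L5) are valid.
\end{definition}

The rules are syntax-directed and bodies contain no loops. So a program and
its contracts determine finitely many side conditions. Together with
(S1)--(L5), we call them the \emph{verification conditions}.

\subsection{Properties of the Proof Rules}

The first two theorems hold for every scheduler and both identifier policies.

\begin{theorem}[Global Adherence]\label{thm:sound}
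Every program that has a modular proof is correct. For programs without fair
infinite runs, the measure and (L1)--(L5) can be omitted.
\end{theorem}

\begin{theorem}[Relative Completeness]\label{thm:relative}
Every correct program has a modular proof. If values are natural numbers, and
expression evaluation, the scheduler and all trace formulas are arithmetical,
then annotation and measure can be chosen arithmetical.
\end{theorem}

In the arithmetical case, the oracle is asked about sentences of first-order
arithmetic and about the almost-fullness of the measure. The latter takes the
place of well-foundedness in termination proofs. We now dispense with both
kinds of question.

\begin{definition}[Finite Instance, Counting Proof]
A \emph{finite instance over $\Pi$} is a program with finitely many values,
anonymous identifiers, a priority scheduler over $\Pi$, and contracts whose
trace formulas are given by finite automata.

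A measure is \emph{standard} if it is given by $\lvl$ and a morphism $\mu_0$
from traces to a finite monoid, where $(h,Q)\sqsubseteq_{h_0}(h',Q')$ means
that $\mu_0(h)=\mu_0(h')$, $Q\le Q'$, and $Q,Q'$ have the same support.

A \emph{counting proof} is a modular proof with a standard measure whose five
relations are given by counting assertions.
\end{definition}

The relations of a standard measure are almost full by Dickson's lemma.
Anonymity costs nothing when identifiers are not mentioned:

\begin{proposition}\label{prop:ids}
Under a priority scheduler, if priorities, guards and contracts ignore call
identifiers, then correctness does not depend on the identifier policy.
\end{proposition}

\begin{proposition}\label{prop:check}
It is decidable in elementary time whether given counting assertions and a
given standard measure form a counting proof for a given finite instance.
\end{proposition}

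\begin{theorem}[Completeness without an Oracle]\label{thm:effective}
For every finite non-empty partial order $\Pi$, the following are equivalent:
\begin{enumerate}
\item $\Pi$ is an interval order.
\item Every correct finite instance over $\Pi$ has a counting proof.
\item Correctness of finite instances over $\Pi$ is decidable.
\item The correct finite instances over $\Pi$ are recursively enumerable.
\end{enumerate}
\end{theorem}

Any sound and complete calculus with decidable proof checking yields item~4.
So counting proofs are complete for every priority order for which any such
calculus exists. The one-element order already covers tree-like scheduling,
fully non-deterministic scheduling and all mixtures of the two, with guarded
suspension. In the worst case, proofs must be very large:

\begin{proposition}\label{prop:lower}
For every interval order $\Pi$, correctness of finite instances over $\Pi$ is
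Ackermann-hard. The size of the smallest counting proof of a correct instance
has no primitive recursive bound in the size of the instance.
\end{proposition}

\section{Case Study}\label{sec:case}

We verify Example~\ref{ex:run} with anonymous identifiers, and we identify
names with procedures. The contract of $\kw{work}$ says that $f$ is open at
the start, that the call writes to $f$, and that $f$ is eventually closed
afterwards. The other contracts are trivial. The post-trace is fulfilled by a
task that no call of $\kw{work}$ creates.

\paragraph{The Procedures.}
Let $W$ be false. Let $G$ be true for $\kw{init}$. For the other procedures,
let it describe the single segment determined by the entry step. Let $A(b,u)$
say that $b\in\{\eps,a_0\}$ and that one of the following holds: $bu=a_0$;
$\last(u)$ starts $\kw{stop}$; or $\last(u)$ starts $\kw{work}$ or
$\kw{closeF}$ while $f$ is open. Symbolic execution then verifies $\kw{work}$,
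$\kw{stop}$ and $\kw{closeF}$ directly.

\paragraph{The Barrier.}
Let $I(b,x)$ say that $b=a_0$, that $\pend(x)$ consists of $n\ge0$ tasks
$\kw{work}$ and $n_s,n_c\in\{0,1\}$ tasks $\kw{stop}$ and $\kw{closeF}$, that
$\kw{more}$ holds iff $n_s=1$, and that either
\begin{itemize}
\item $n_c=1$ and $f$ is open, or
\item $n_c=n=0$ and every $\ev{pop}$ of $\kw{work}$ is followed by $\ev{close}(f)$.
\end{itemize}
The body of $\kw{init}$ establishes the first case. Dispatching $\kw{closeF}$
requires $n=0$ and leads to the second. This gives (S2), (S3) and (S5).
Condition (S6) is vacuous, since every non-empty pool has a ready task.

\paragraph{Infinite Runs.}
Conditions (L1) and (L2) hold because $b\in\{\eps,a_0\}$. Take any standard
measure. Let $J(b,x,w,k,O)$ say that $I(b,xw)$ holds, that $w$ posts only
$\kw{work}$ tasks, and that one of the following holds:
\begin{itemize}
\item $\pend(w)$ is negative at $\kw{stop}$ or at $\kw{closeF}$;
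\item $\kw{stop}$ is pending after $xw$ and belongs to $O$;
\item $\kw{stop}$ is not pending after $xw$, and $\pend(w)$ is negative at $\kw{work}$.
\end{itemize}
Conditions (L3) and (L4) follow by cases on the dispatched task. If
$O=\emptyset$, then $\pend(w)$ has a negative entry. Hence
$\pend(x)\not\le\pend(xw)$, which proves (L5). This is a counting proof.

\section{Conclusion}\label{sec:conc}

Adherence to CATs has an exact procedure-modular characterization that needs
neither termination nor tree-like scheduling. For finite instances, regular
languages and linear constraints on pending tasks suffice as assertions
precisely when the priorities form an interval order.

\paragraph{Future Work.}
Waiting for a particular call can be expressed by a scheduler, so it is
covered by Thms.~\ref{thm:sound} and~\ref{thm:relative}. It depends on
identifiers, however, and lies outside Thm.~\ref{thm:effective}. We leave open
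which uses of futures admit checkable proofs. We have not treated strong
fairness, and the calculus has not been implemented.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:sound}}

We first turn the intended readings of the annotation into five \emph{actual}
relations.
\begin{itemize}
\item $A^*(b,u)$: the history $bu$ is reachable, $\last(u)$ starts a
procedure, and $b$ is the entry history of the topmost atomic frame below the
new frame. If $\atm(u)$, then $b$ may instead be $\eps$ or the entry history
of any atomic frame below the new frame.
\item $G^*(d,x)$: the history $dx$ is reachable, $d$ ends in an entry step,
and $x$ is the segment following that step.
\item $I^*(b,x)$: $bx$ is the history of a reachable barrier of a frame with
entry history $b$.
\item $W^*(b,u,y,t)$: at some such barrier with history $bu$, the pool holds a
suspended frame named $t$, and $y$ is the trace from its start step to the end
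of $bu$.
\item $J^*(b,x,w,k,O)$: $bx$ and $bxw$ are barriers of the same frame, with
entry history $b$, in some run. Between them the frame dispatches
$t_1,\dots,t_l$, where $l\ge1$ and $k=\lvl(t_1)\le\lvl(t_i)$ for all $i$. The
set $O$ consists of the names that are ready at all $l$ dispatches and differ
from all $t_i$.
\end{itemize}
An \emph{actual lasso} is a tuple in $A^*$ that violates (L2), or a tuple in
$J^*$ that violates (L5). A program is \emph{safe} if it satisfies items 1--3
of Def.~\ref{def:correct}, and item~4 for finite runs.

\begin{lemma}\label{lem:cover}
If all judgments $m:C_m$ are derivable and (S1)--(S6) hold, then the program
is safe. If (L1)--(L5) also hold, there is no actual lasso.
\end{lemma}

\begin{proof}
Fix a run. We prove three claims by induction over its configurations.
\begin{enumerate}
\item[(a)] If the last step starts a procedure, then $A(b,u)$, where $bu$ is
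the history and $b$ is the entry history of the topmost atomic frame below the
new one ($\eps$ for $\kw{init}$). If the last step completes a segment $x$
after entry history $d$, then $G(d,x)$.
\item[(b)] If the top frame has not yet dispatched a task, the derivation for
its procedure contains a sequent with its remainder, and some valuation
satisfies the antecedent and maps the symbolic view to the view of the frame.
\item[(c)] At a barrier with entry history $b$ and history $bx$, we have
$I(b,x)$. Moreover, $W(b,x,y,t)$ holds for each suspended frame in the pool,
where $t$ is its name and $y$ its trace since its start.
\end{enumerate}
At the first barrier of a frame the pool holds no suspended frame, so (c)
follows from (b) and \textsf{Barrier}. For the rest, we distinguish cases by
the last step.

\emph{A Progress step.} Rules \textsf{Basic} and \textsf{Cond} preserve (b).

\emph{A step that starts a procedure.} Claim (a) follows from (S1), from (b)
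and the first premise of \textsf{Call}, or from (c) and (S3). The second
premise of \textsf{Contract} then gives (b).

\emph{A step that resumes a frame.} Claim (c) and the third premise of
\textsf{Contract} give (b).

\emph{A step that completes a segment $z$.} Claim (a) follows from
\textsf{Await}, from \textsf{Finish}, or from (S5) and (F1). Unless the stack
is now empty, consider the configuration just before the entry step of this
segment. If that step was a synchronous call, extend the valuation from (b) by
the value $z$. The second premise of \textsf{Call} gives (b) for the caller.
If it was a dispatch of $t$, then $\Next$ holds, and (S2) gives $I$. Condition
(S4) gives $W$ for each suspended frame that stayed in the pool: if such a
frame is also named $t$, the pool contained $t$ at least twice. If the last
step suspends a frame, \textsf{Await} gives $W$ for that frame.

This completes the induction. Item~1 now follows from \textsf{Basic}, item~2
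from (a) and the first premise of \textsf{Contract}, and item~3 from
\textsf{Finish} and (S5). A finite maximal run ends with the $\ev{pop}$ of
$\kw{init}$, or at a barrier with a non-empty pool and no ready task. So (S5)
and (S6) give item~4 for finite runs.

By (a) and (L1), $A$ contains every $(b,u)\in A^*$ with $\atm(u)$. By (a),
(c), (L3) and (L4), $J$ contains $J^*$. Hence (L2) and (L5) exclude actual
lassos. \qed
\end{proof}

\begin{lemma}\label{lem:lasso}
For any measure, if a fair infinite run violates a post-trace, then there is
an actual lasso.
\end{lemma}

\begin{proof}
Let the trace be $h_0w$, where $w$ begins with a $\ev{pop}$ step of $m$ and
$\Inf(w)\notin\mathcal F_m$. Beyond some length, prefixes of $w$ lie in
$\Phi^m_i$, $i\ge1$, only if $i\in\Inf(w)$. So from any infinite set of
prefixes of $h_0w$ we can pick $g_1,g_2,\dots$, late enough and far enough
apart, such that
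\[ g_i=h_0h_i,\quad h_i\ne\eps,\quad g_j=g_iz_{ij},\quad
   \seen_m(h_i,z_{ij})=\Inf(w)\qquad(i<j). \]
Call an entry step \emph{permanent} if the frame it pushes never leaves the
stack again. The step $a_0$ is permanent.

Suppose infinitely many entry steps are permanent. A suspending frame always
lies directly on a scoped one, so infinitely many of these steps push atomic
frames. Pick the $g_i$ among their entry histories. Then $A^*(g_i,z_{ij})$ and
$\atm(z_{ij})$ for all $i<j$. Some $i<j$ satisfy
$(h_i,0)\sqsubseteq_{h_0}(h_j,0)$, and this is an actual lasso.

Otherwise, let $F$ be the frame pushed by the last permanent step, and let $b$
be its entry history. Then $F$ is on top infinitely often. Its remainder
shrinks with every statement, so $F$ is scoped and dispatches infinitely
often. Let $k$ be the least level that it dispatches infinitely often. Pick
the $g_i=bx_i$ among the barriers at which $F$ dispatches level $k$, after its
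last dispatch of a lower level. Only finitely many names are ready at $g_i$.
By fairness we can pick $g_{i+1}$ so late that each of them is chosen, or is
not ready, at some dispatch of $F$ in between. Then
$J^*(b,x_i,z_{ij},k,\emptyset)$ for all $i<j$. Some $i<j$ satisfy
$(h_i,\pend(x_i))\sqsubseteq_{h_0}(h_j,\pend(x_j))$, and this is an actual
lasso. \qed
\end{proof}

Theorem~\ref{thm:sound} follows from Lemmas~\ref{lem:cover}
and~\ref{lem:lasso}.

\subsection{Proof of Theorem~\ref{thm:relative}}

\begin{lemma}\label{lem:actual}
Fix a measure. If the program is safe and has no actual lasso, then the actual
relations satisfy all verification conditions. Moreover, for these relations,
whenever the formulas to the left of an atom $G(d,z)$ in an antecedent hold,
$d$ is reachable and ends in an entry step.
\end{lemma}

\begin{proof}
We claim that each valuation satisfying the antecedent of a sequent yields the
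view and remainder of the top frame in a reachable configuration. For the
premises of \textsf{Contract}, this follows from the definitions of $A^*$ and
$W^*$. Rules \textsf{Basic} and \textsf{Cond} each follow one transition. In
\textsf{Call}, $ha$ is reachable. If $G^*(ha,z)$, then by (F2) the
configuration can be continued by $az$, after which the caller is on top
again. This proves the claim. Each side condition of a rule describes such a
configuration or its successor. It therefore holds by the definition of the
actual relations or by safety.

Condition (S1) is immediate. In (S2)--(S6), (L3) and (L4), the first atom
describes a reachable barrier. By (F1) and (F2), $\Next$ describes a
continuation to the next barrier of the same frame. In (S4), the last
assumption lets us dispatch a task other than the frame described by $W^*$.
The conclusions then hold by definition or by safety. For (L1), an atomic
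frame that is still on the stack has the same frames below it as on entry.
Conditions (L2) and (L5) hold by assumption. \qed
\end{proof}

Let the program be correct. By Lemma~\ref{lem:actual}, it suffices to find a
measure with no actual lasso. Put $\lvl=0$. Call $(h,z)$ a \emph{cycle} if
$h\ne\eps$ and either
\begin{enumerate}
\item[(i)] $A^*(h,z)$ and $\atm(z)$, or
\item[(ii)] $h=bx$ for some $b,x$ with $J^*(b,x,z,0,\emptyset)$.
\end{enumerate}
Let $(h_1,Q)\sqsubseteq_{h_0}(h_1',Q')$ hold \emph{unless} all of the
following are true: $h_1'=h_1z$ for a cycle $(h_0h_1,z)$; $h_1$ begins with a
$\ev{pop}$ step of some $m$; and $\seen_m(h_1,z)\notin\mathcal F_m$. By
construction there is no actual lasso.

Suppose $\sqsubseteq_{h_0}$ is not almost full. Then there are histories
$g_i=h_0h_i$ such that, for all $i<j$, $g_j=g_iz_{ij}$, the pair
$(g_i,z_{ij})$ is a cycle, and $\seen_m(h_i,z_{ij})\notin\mathcal F_m$. Here
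$m$ is fixed, because all $h_i$ have the same first step. By (F2), the limit
$h_0w$ of the $g_i$ is the trace of an infinite run.

In a cycle of kind (i), both $h$ and $hz$ end in an entry step. In a cycle of
kind (ii), neither does. So all our cycles have the same kind. In case (i),
the frames entered at the $g_i$ stay on the stack, whose height therefore
tends to infinity. No frame dispatches infinitely often, so the run is fair.
In case (ii), all $g_i$ are barriers of one frame, and no other frame
dispatches infinitely often. Between $g_i$ and $g_{i+1}$, every name is chosen
or is not ready at some dispatch. So this run is fair too.

For large $i$ and sufficiently larger $j$ we have
$\seen_m(h_i,z_{ij})=\Inf(w)$. Hence $\Inf(w)\notin\mathcal F_m$, which
contradicts correctness.

Finally, the actual relations and the measure are defined by first-order
quantification over finite runs, traces and multisets. All of these can be
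coded as numbers, which gives the claim on arithmetical definability. \qed

\subsection{Proofs of Propositions~\ref{prop:ids} and~\ref{prop:check}}

\paragraph{Proposition~\ref{prop:ids}.}
Erasing identifiers maps the runs under the unique policy onto the runs under
the anonymous policy. It preserves readiness and maximality, so the program is
safe under one policy iff it is safe under the other. It remains to show that
the fair infinite runs have the same erased traces.

Suppose an erased run is unfair. Then some name is ready and unchosen at almost
all dispatches of a frame. One task with this name stays in the pool forever
and is almost always ready, so the original run is unfair too.

Conversely, take a fair anonymous run. Reproduce its trace with unique
identifiers, always dispatching the task that has waited longest among those
with the required erased name. Suppose some task were ready and unchosen at
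almost all dispatches of a frame. By fairness, its erased name is then chosen
infinitely often. Only finitely many tasks have waited longer, so the task
itself is eventually chosen, a contradiction. \qed

\medskip
From now on we consider finite instances, so there are finitely many steps and
names. We use two classical results. The vectors of letter counts of a
context-free language form an effectively semilinear set~\cite{Parikh}. The
semilinear sets are exactly the Presburger-definable ones~\cite{GS}. Given a
morphism $\mu$ from traces to a finite monoid, the \emph{type} of $x$ is
$(\mu(x),\pend(x))$.

\begin{lemma}\label{lem:types}
If $\mu$ recognizes all languages in a counting assertion, then the assertion
is effectively equivalent to a Presburger formula over the types of its free
trace variables and its other free variables.
\end{lemma}

\begin{proof}
The type of a concatenation is obtained by multiplying in the monoid and
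adding vectors. So every atom is a Presburger condition on the types of its
variables. Parikh's theorem, applied to each regular language
$\mu^{-1}(\alpha)$, shows that the set of all types is effectively Presburger.
Replace quantification over traces by quantification over this set. \qed
\end{proof}

\paragraph{Proposition~\ref{prop:check}.}
Each verification condition is a counting assertion, for the following
reasons. The steps $a$, $r$ and the tests $e(h)$ depend only on first and last
steps, and are eliminated by case distinction. The set $\ready(b,x)$ is
determined by $\last(bx)$ and linear conditions on $\pend(x)$. The predicates
$\Ok$ and $\Final$ are regular. For a standard measure, $\Lasso(h,z,Q,Q')$ is
a linear condition on $Q,Q'$, conjoined with the disjunction, over all
procedures $m$ and monoid elements $\alpha$, of the conjunction of two regular
conditions:
\begin{itemize}
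\item $h$ has a suffix with $\mu_0$-value $\alpha$ that begins with a
$\ev{pop}$ step of $m$ and leads the automata for the $\Phi^m_i$ to given
states;
\item $\alpha\mu_0(z)=\alpha$, and the set of $i$ whose automaton accepts a
non-empty prefix of $z$ from its given state is not in $\mathcal F_m$.
\end{itemize}
Here the automata are determinized, and the disjunction also ranges over their
states. Now apply Lemma~\ref{lem:types} and decide the resulting Presburger
sentences. Each stage takes elementary time. \qed

\subsection{Proof of Theorem~\ref{thm:effective}}

Item~3 implies item~4. So does item~2, by Thm.~\ref{thm:sound} and
Prop.~\ref{prop:check}. We show that item~1 implies items 2 and~3, and that
item~4 implies item~1.

A \emph{counter system with nested zero tests} has finitely many control
states and counters $1,\dots,n$ over $\mathbb N$. An edge adds a vector from
$\mathbb Z^n$, provided the result is non-negative. It may also require, for
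some $i$, that counters $1,\dots,i$ are zero.

\begin{theorem}[Bonnet~\cite{Bonnet}; see also~\cite{Gut}]\label{thm:bonnet}
In such a system, suppose configuration $\kappa'$ is not reachable from
$\kappa$. Then some semilinear set of configurations contains $\kappa$,
excludes $\kappa'$, and is closed under all edges.
\end{theorem}

The same holds for semilinear sets $X,Y$ in place of $\kappa,\kappa'$. Indeed,
add states that generate exactly $X$ from a new source with zero counters, and
states that lead exactly from $Y$ to a new target with zero counters. Then
restrict the resulting invariant to the old states.

\begin{lemma}[Locality]\label{lem:local}
Let $d$ and $d'$ be reachable histories that end in the same entry step.
Suppose $dx$ is reachable, and the frame pushed by that step does not leave the
stack before the last step of $x$. Then $d'x$ is reachable, and the stack from
that frame upwards evolves in the same way.
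\end{lemma}

\begin{proof}
The entry step determines the current state and the procedure, start state and
remainder of the frame. The pool of the frame is empty. While the frame is on
the stack, transitions may add tasks to a lower pool but never inspect it.
Identifiers are constant, and a priority scheduler reads only the current
state and the pool of the top frame. So the same transitions are available
after $d'$. \qed
\end{proof}

For now, let $\Pi$ be an interval order. We fix a standard measure. Let
$\mu_0$ recognize all $\Phi^m_i$ and determine the last step of a trace. Let
$\lvl(t)$ be the number of names outside $\up t$. As the sets $\up t$ form a
chain,
\begin{equation}\label{eq:lvl}
\lvl(t)\ge\lvl(t')\quad\Longrightarrow\quad\up t\subseteq\up t'.
\end{equation}

\begin{lemma}[Pumping]\label{lem:pump}
For this measure, a program with an actual lasso is incorrect.
\end{lemma}

\begin{proof}
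Let $\Lasso(h,z,Q,Q')$ be the offending formula, with witnesses $h=h_0h_1$ and
$m$. Since $\mu_0(h_1)=\mu_0(h_1z)$, we have $\last(h)=\last(hz)$, and
$\mu_0(h_1z^nz')=\mu_0(h_1z')$ for all $n$ and $z'$. Hence
$\Inf(h_1z^\omega)=\seen_m(h_1,z)\notin\mathcal F_m$. It remains to show that
$hz^\omega$ is the trace of a fair run.

Suppose the lasso comes from $A^*$. Then $h$ and $hz$ end in the same entry
step, and the frame entered at $h$ stays on the stack during $z$. By
Lemma~\ref{lem:local}, $z$ can be repeated forever. The stack height tends to
infinity, so the run is fair.

Suppose the lasso comes from $J^*$. Let $t_1,\dots,t_l$ be the names that the
frame dispatches during $z$, from pools $Q_1=Q,Q_2,\dots,Q_l$. Put
$\delta=Q'-Q$. Then $\delta\ge0$, and its support lies in that of $Q$. Since
$t_1$ is ready, $Q$ vanishes on $\up t_1$, and so does $\delta$.
By~\eqref{eq:lvl}, $\delta$ vanishes on every $\up t_i$. So $t_i$ is also
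ready in the same state with pool $Q_i+n\delta$, and by Lemma~\ref{lem:local}
it can produce the same segment. Thus $z$ can be repeated forever, and
repetition $n$ has the pools $Q_i+n\delta$.

Only this frame dispatches infinitely often. Suppose a name $t$ is ready and
unchosen at almost all of its dispatches. Then $t$ is none of the $t_i$, and
it is ready at all dispatches of some repetition $n$. From
$(Q+n\delta)(t)>0$ we get $Q(t)>0$. As $t$ is not dispatched, $Q_i(t)>0$ for
all $i$. The states in repetitions $0$ and $n$ agree, and $Q_i\le Q_i+n\delta$
vanishes on $\up t$. So $t$ is ready at all dispatches of the original $z$.
This contradicts $O=\emptyset$. Hence the run is fair. \qed
\end{proof}

Fix a morphism $\mu$ to a finite monoid that recognizes the trace formulas of
the contracts, $\Ok$, $\Final$, and the regular conditions in $\Lasso$. Let it
also determine whether a trace is empty, and its first and last step. For an
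entry step $a$, put
\[ \Seg(a)=\{x\mid G^*(d,x)\text{ for some $d$ with }\last(d)=a\}. \]

\begin{lemma}\label{lem:seg}
The set of types of traces in $\Seg(a)$ is semilinear.
\end{lemma}

\begin{proof}
We build a grammar with a nonterminal $X_{a,\sigma}$ for the segments after
$a$ that end in state $\sigma$. If $a$ occurs in no run, it has no productions.

If $a$ enters a scoped procedure, its segments have $\pend=0$ by (F1), and so
have finitely many types. Add one production to a representative segment of
each type that ends in $\sigma$.

Otherwise, consider each path through the code from the entry point to the
next $\kw{await}$ or the end of the body. Choose a return state for each
synchronous call on it. This determines all steps of the frame itself. If they
agree with the branches taken and end in $\sigma$, add a production that lists
them, with $X_{a',\sigma'}$ after each call step $a'$ whose chosen return state
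is $\sigma'$.

There are finitely many productions. By Lemma~\ref{lem:local} and induction on
derivations, $X_{a,\sigma}$ generates only members of $\Seg(a)$ that end in
$\sigma$. By induction on length, each such member has the type of a generated
word. Intersect the generated languages with each $\mu^{-1}(\alpha)$ and apply
Parikh's theorem. \qed
\end{proof}

\paragraph{Item 1 Implies Item 2.}
Let the instance be correct. By Lemma~\ref{lem:pump} it has no actual lasso,
so Lemma~\ref{lem:actual} applies. We replace the actual relations by counting
assertions in four stages.

\smallskip\noindent\emph{Stage 1: The fixed relations.}
Let $G(d,x)$ say that $\last(d)$ is an entry step and that $x$ has the type of
a member of $\Seg(\last(d))$. If $\atm(u)$, let $A(b,u)$ say that some pair in
$A^*$ has the same $\mu$-values as $(b,u)$. If $\last(u)$ starts no procedure,
let $A(b,u)$ be false. These are counting assertions, by Lemma~\ref{lem:seg},
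and they contain the corresponding actual relations.

Condition (S1) holds. For (L1), let $(b_1,u_1),(b_2,u_2)\in A^*$ witness the
two assumptions on $A$. Then $\mu(b_2)=\mu(b_1u_1)$, so $b_2$ and $b_1u_1$ end
in the same entry step. Lemma~\ref{lem:local} gives $A^*(b_1u_1,u_2)$. Hence
$A^*(b_1,u_1u_2)$, which witnesses the conclusion.

\smallskip\noindent\emph{Stage 2: Images.}
We call the remaining atoms \emph{open}. They are the atoms with $I$, $J$ or
$W$, and the atoms $A(b,u)$ where $\last(u)$ starts a suspending procedure.
The \emph{image} of an open atom is a triple $(q,c,c')$. The finite part $q$
lists the relation symbol, the $\mu$-values of the trace arguments, and the
other arguments. The vectors are:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{atom} & c & c'\\ \hline
I(b,x) & \pend(x) & \pend(x)\\
A(b,u),\ W(b,u,y,t) & \pend(u) & \pend(u)\\
J(b,x,w,k,O) & \pend(xw) & \pend(x)
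\end{array}
\]
An image is \emph{actual} if it is the image of a tuple in the corresponding
actual relation. By (F1), actual images have non-negative vectors.

Split the verification conditions other than (S1) and (L1) by the conjuncts of
their conclusions, and by the dispatched name $t$ if there is one. Each then
has the form
\[ H,\ \Delta\Rightarrow\varphi. \]
Here $H$ is one atom with $A$, $I$, $J$ or $W$ whose trace arguments are
distinct variables. The list $\Delta$ consists of tests and of atoms
$G(d_i,z_i)$ with fresh variables $z_i$. Inspection of the rules shows:

\begin{quote}
$(*)$ The image of $H$ (its $\mu$-values, if it is not open) and the types of
the $z_i$ determine the truth of $\Delta$. They also determine the image of
$\varphi$ if $\varphi$ is open, and its truth otherwise.
\end{quote}

Indeed, the arguments of $H$ enter through $\pend$ only as the vectors $c$ and
$c'$. All other uses are determined by $\mu$. In particular, $G$ reads only
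the last step of its first argument.

\begin{quote}
$(\dagger)$ Let a valuation satisfy $\Delta$. Let $H$ have an actual image if
it is open, and be true otherwise. Then $\varphi$ has an actual image if it is
open, and is true otherwise.
\end{quote}

To prove $(\dagger)$, replace the arguments of $H$ by an actual tuple with the
same image or $\mu$-values. Then treat the atoms $G(d_i,z_i)$ from left to
right. By Lemma~\ref{lem:actual}, $d_i$ is now reachable, and its last step
has not changed. By Lemma~\ref{lem:local}, we can replace $z_i$ by a trace of
the same type such that $G^*(d_i,z_i)$. The tests remain true. At the end, the
antecedent holds for the actual relations, so by Lemma~\ref{lem:actual} the
conclusion does too. By $(*)$, the claim carries over to the original
valuation.

In particular, all conditions without open atoms are valid.

\smallskip\noindent\emph{Stage 3: A counter system.}
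Consider the conditions in which $H$ and $\varphi$ are both open. They are
(S2), (S4), (L3), (L4), the instances of (S3) for suspending procedures, and
the second premise of \textsf{Await}. Each transforms an image $(q,c,c')$ as
follows.
\begin{itemize}
\item If a name $t$ is dispatched, it requires that $c$ is zero on $\up t$ and
that $c(t)\ge1$. In (S4) with $t=t'$, it requires $c(t)\ge2$. It then
decrements $c(t)$.
\item It adds to $c$ the $\pend$ vector $\nu$ of the remaining new steps and
segments, and moves to a new finite part $q'$.
\item It changes $c'$ in the same way as $c$, unless $\varphi$ is a $J$ atom.
In that case $c'$ is unchanged.
\end{itemize}
Apart from the counter tests in the first item, $\Delta$ depends only on $q$
and the types of the $z_i$. So do $q'$ and $\nu$. For each condition and each
$q,q'$, the possible vectors $\nu$ therefore form a semilinear set, by
Lemma~\ref{lem:types}. They are non-negative by (F1).

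A lower bound on a counter is tested by subtracting and adding back. A member
of a linear set is added by one edge for its base and one loop for each
period. So, with intermediate control states, all these transformations form
one counter system. Its only zero tests concern $c$ on the sets $\up t$. These
sets form a chain, so the counters can be ordered to make the tests nested.

By construction, suppose $H$ has a non-negative image $\kappa$. Then one
transformation leads from $\kappa$ to exactly the images that $\varphi$ takes
for values of the $z_i$ satisfying $\Delta$.

\smallskip\noindent\emph{Stage 4: The open relations.}
Let $X$ be the set of images of $\varphi$ under valuations that satisfy $H$
and $\Delta$, over all conditions where only $\varphi$ is open. Let $Y$ be the
set of non-negative images of $H$ under valuations that satisfy $\Delta$ and
falsify $\varphi$, over all conditions where only $H$ is open. Both sets are
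semilinear by Lemma~\ref{lem:types}.

By $(\dagger)$, all members of $X$ are actual, the transformations preserve
actuality, and no member of $Y$ is actual. So $Y$ is unreachable from $X$. By
Thm.~\ref{thm:bonnet}, some semilinear set $\mathcal I$ contains $X$, avoids
$Y$, and is closed under all edges.

Declare an open atom true iff its image lies in $\mathcal I$. This defines
counting assertions. Conditions where only $\varphi$ is open hold because
$X\subseteq\mathcal I$. Those where $H$ and $\varphi$ are open hold because
$\mathcal I$ is closed. Those where only $H$ is open hold because $\mathcal I$
avoids $Y$. We have obtained a counting proof.

\paragraph{Item 1 Implies Item 3.}
Run two searches in parallel. The first enumerates candidate counting proofs
and checks them by Prop.~\ref{prop:check}. By item~2 and
Thm.~\ref{thm:sound}, it succeeds iff the instance is correct. The second
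enumerates finite runs and looks for a violation of safety, or for an actual
lasso for the measure fixed above. By Lemmas~\ref{lem:lasso}
and~\ref{lem:pump}, it succeeds iff the instance is incorrect.

\paragraph{Item 4 Implies Item 1.}
Suppose $\Pi$ is not an interval order. Then there are $p_1\succ q_1$ and
$p_2\succ q_2$ with $p_1\not\succ q_2$ and $p_2\not\succ q_1$. By
transitivity, these four elements are distinct and no other relations hold
among them.

We simulate a deterministic two-counter machine started at zero. The program
has procedures $\kw{c}_i$ of priority $p_i$ and $\kw{z}_i$ of priority $q_i$,
for $i=1,2$. All guards and contracts are trivial, and only $\kw{init}$ is
scoped. A variable $\mathit{pc}$ holds the current instruction or the value
$\mathit{dead}$. Procedure $\kw{init}$ calls a tail-recursive procedure
$\kw{step}$, which acts on $\mathit{pc}$ as follows.
\begin{itemize}
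\item For an increment of counter $i$, it posts $\kw{c}_i$, advances
$\mathit{pc}$ and recurs.
\item For an instruction ``if counter $i$ is zero go to $L_0$, else decrement
it and go to $L_1$'', it posts $\kw{z}_i$ and returns.
\item For the halting instruction, it closes a file that was never opened and
sets $\mathit{pc}$ to $\mathit{dead}$.
\end{itemize}
If $\mathit{pc}$ is a test of counter $i$, then $\kw{z}_i$ sets it to $L_0$,
$\kw{c}_i$ sets it to $L_1$, and either one then calls $\kw{step}$. In every
other case these tasks just set $\mathit{pc}$ to $\mathit{dead}$.

While $\mathit{pc}\ne\mathit{dead}$, the number of pending $\kw{c}_i$ tasks is
the value of counter $i$, and the program follows the machine. The reason is
that $\kw{z}_i$ can run only if no $\kw{c}_i$ is pending. Conversely, at every
test the appropriate task is ready: nothing blocks $\kw{c}_i$, and only
$\kw{c}_i$ blocks $\kw{z}_i$. Leftover $\kw{z}_i$ tasks block nothing. So some
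run follows the whole computation.

The instance is therefore correct iff the machine does not halt. Non-halting
is not recursively enumerable, so item~4 fails. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Reachability in counter systems without zero tests is
Ackermann-hard~\cite{CO,Leroux21}. We may assume that each edge changes one
counter by $\pm1$, and that source and target have zero counters. Following
the idea of~\cite{GM}, we represent counter $i$ by pending tasks $\kw{c}_i$.
All tasks get the same priority.

A scoped procedure that posts two tasks, which write $0$ and $1$ to a
variable, provides a non-deterministic bit. With such bits, $\kw{step}$ picks
an edge from the current control state. In the target state it may instead
choose to stop. An invalid choice leads to $\mathit{dead}$.

An increment is simulated as in the previous proof. For a decrement of counter
$i$, $\kw{step}$ records the edge and returns. If the next task is
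$\kw{c}_i$, it completes the edge and calls $\kw{step}$. Any other task leads
to $\mathit{dead}$. To stop, $\kw{step}$ sets $\mathit{pc}$ to
$\mathit{dead}$, calls an empty procedure and returns. The post-trace of that
procedure demands a later $\ev{run}$ event. All other contracts are trivial.

This post-trace is violated exactly when the simulation stops with an empty
pool. So the instance is incorrect iff the target is reachable. If the
smallest counting proofs had a primitive recursive size bound, exhaustive
search with Prop.~\ref{prop:check} would decide reachability in primitive
recursive time, which is impossible. \qed

\end{document}
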